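# A Short Proof that Reversible Context-Free Grammars Are Learnable from Positive Structural Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of learning an ε-free context-free grammar from the shapes of its parse trees. Sakakibara's algorithm RC identifies every reversible grammar in the limit, up to structural equivalence, from positive examples of these shapes. It computes each conjecture in time polynomial in the total size of the examples seen. We give a short, self-contained proof of this theorem. A single use of the pigeonhole principle shows that the shapes of height at most twice the number of nonterminals form a characteristic sample. A single invariant of the merging loop then gives both correctness and convergence up to isomorphism. The proof uses no automata, no canonical form, and no representatives of nonterminals.

## 1 Introduction

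We study the learning of a context-free grammar from *structural descriptions*, that is, parse trees whose nonterminal labels have been erased. Sakakibara [Sak, Sak92] introduced the reversible grammars and the algorithm RC, which learns them by merging nonterminals. His main theorem says that, on any enumeration of the structural descriptions of a reversible grammar G, the conjectures of RC are eventually all isomorphic to one reversible grammar, which has exactly the structural descriptions of G.

The proofs known to us [Sak92, Fer07] follow Angluin's plan for finite automata [Ang82]. They work with tree automata and pass to the canonical automaton of the target. They choose a representative tree and context for each state, and assemble a characteristic sample from these choices and the transitions. They then compare quotients of the sample's automaton with the canonical one. The proof given here has the following features.

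**(1) The characteristic sample needs no construction.** It consists of all structural descriptions of height at most 2|N|, where N is the set of nonterminals of the target. A taller parse tree repeats some nonterminal three times on a path, and so contains two consecutive loops. Deleting one loop, the other, or both gives three smaller trees. A reversible grammar that generates these three shapes must also generate the original shape.

**(2) The algorithm is analyzed by one invariant.** At every stage of the merging, the current grammar has exactly one homomorphism into each reversible grammar that generates the sample. Existence shows that RC does not overgeneralize. Uniqueness shows that its conjectures are eventually isomorphic.

**(3) The target is never normalized.** It may have useless nonterminals, and its reversibility is used only in the last line of the proof. For an arbitrary ε-free target, the same argument shows that RC converges to the least reversible approximation, a phenomenon known from [KY97, Fer07].

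Proposition 3 and Theorems 4, 5 and 6 below contain, respectively, Proposition 1 and Theorems 2, 3 and 4 of [Sak]. No outside result is used. The sources of the ideas are discussed in Section 7.

## 2 Preliminaries

All grammars G = (N, Σ, P, S) are context-free and, as in [Sak], ε-free. They share a finite terminal alphabet Σ. In a *parse tree* the leaves are labelled by terminals, and each internal node together with its children spells a production. The tree is *from* X if its root is labelled X.

A *skeleton* is either a terminal or a tree σ(t₁, …, tₖ), where k ≥ 1 and the tᵢ are skeletons. In the second case it is *compound*. Its *height* is the largest number of internal nodes on a path from the root to a leaf. The *shape* of a parse tree is the skeleton obtained by replacing every nonterminal by σ.

We write K(G) for the set of shapes of parse trees of G from S, and say that G *generates* these skeletons. This set is K(D(G)) in the notation of [Sak]. Grammars G and H are *structurally equivalent* if K(G) = K(H).

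A *context* c is a skeleton in which exactly one leaf has been replaced by a hole. We write c[x] for the result of putting a skeleton or context x into the hole. The hole alone is the *trivial* context.

A *homomorphism* G → H is a map from the nonterminals of G to those of H that sends the start symbol to the start symbol and, leaving terminals fixed, sends productions to productions. An *isomorphism* is a homomorphism with an inverse homomorphism. A homomorphism relabels parse trees without changing their shapes, so

(∗) if there is a homomorphism G → H, then K(G) ⊆ K(H).

For a partition π of N, the grammar G/π is obtained by replacing every nonterminal by its block, both in the productions and as the start symbol. This replacement is a homomorphism G → G/π.

## 3 Structural Identification

We use Gold's identification in the limit [Gol67] in the structural form of [Sak]. A *positive structural presentation* of G is an infinite sequence s₁, s₂, … whose set of terms is K(G). A sequence of grammars G₁, G₂, … *converges* to G′ if all but finitely many of its terms are isomorphic to G′. A learner *structurally identifies* G if, on every positive structural presentation of G, its conjectures converge to a grammar structurally equivalent to G.

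## 4 A Condition for Positive Inference

Learning from positive data rests on finite subsets of the target that betray the whole of it [Ang80]. We obtain such subsets from the following condition.

A set L of skeletons is *closed under exchange* if, for all contexts c, d and all compound skeletons u, v,

c[u], c[v], d[u] ∈ L implies d[v] ∈ L.

For any grammar G = (N, Σ, P, S), put

CS(G) = { t ∈ K(G) : t has height at most 2|N| }.

This set is finite, because Σ is finite and the right sides of the productions have bounded length.

**Lemma 1.** *If L is closed under exchange and CS(G) ⊆ L, then K(G) ⊆ L.*

*Proof.* Suppose not, and take t ∈ K(G) − L with the fewest nodes. Its height exceeds 2|N|. In a parse tree from S with shape t, some path therefore contains three internal nodes with the same label. Cutting at these nodes gives

t = c[p[q[u]]],

where the contexts p and q are nontrivial and u is compound. Since the three labels agree, deleting p, q or both leaves a parse tree from S. Thus

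c[u], c[q[u]], c[p[u]]

belong to K(G). They are smaller than t, so they belong to L. Exchange with v = q[u] and d = c[p] gives t ∈ L, a contradiction. ∎

## 5 Reversible Context-Free Grammars

A grammar is *invertible* if no two productions A → α and B → α have A ≠ B. It is *reset-free* if no two productions A → αBβ and A → αCβ have distinct nonterminals B and C. It is *reversible* if it has both properties.

The two requirements can be stated as one. Write a production A → X₁⋯Xₖ as the word AX₁⋯Xₖ. Two productions *clash* if their words have equal length and differ in exactly one position, where both have a nonterminal. A grammar is reversible exactly when it has no clash.

Let H be invertible. By induction on t, each skeleton t is the shape of at most one parse tree of H, from whatever symbol: the labels of the children determine the label of the parent. When this parse tree exists, we write H(t) for its root label. Thus, in any parse tree of H, a node whose subtree has shape t is labelled H(t).

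**Lemma 2.** *If H is reversible, then K(H) is closed under exchange.*

*Proof.* Let c[u], c[v] ∈ K(H), with u and v compound. We compare the two parse trees along the path from the root to the hole of c. Both roots carry the start symbol.

Suppose that a node of the path above the hole has the same label in both trees. Each of its children off the path has a subtree of the same shape in both trees, and hence the same label. Its child on the path carries a nonterminal in both trees. These two nonterminals are equal, because H is reset-free.

On reaching the hole we obtain H(u) = H(v). So in a parse tree with shape d[u] we may replace the subtree with shape u by the parse tree with shape v. ∎

Lemmas 1 and 2 show that CS(G) is a characteristic structural sample.

**Proposition 3.** *Let G be any grammar and let H be reversible. If CS(G) ⊆ K(H), then K(G) ⊆ K(H).* ∎

## 6 Learning Algorithm

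Let Sa be a finite nonempty set of compound skeletons. The nonterminals of the *primitive grammar* G(Sa) are a new start symbol S and the compound subtrees of members of Sa, including the members themselves. Its productions are

- t → t₁⋯tₖ for each nonterminal t = σ(t₁, …, tₖ);
- S → t₁⋯tₖ for each σ(t₁, …, tₖ) ∈ Sa.

We have Sa ⊆ K(G(Sa)): label the root by S and every other node by its own subtree.

**Algorithm RC** (Sakakibara)

*Input:* a finite nonempty set Sa of compound skeletons.

*Output:* a grammar RC(Sa).

*Procedure:* Let G₀ = G(Sa), and let π be the partition of its nonterminals into singletons. While G₀/π has two clashing productions, merge the two blocks in which they differ. Output G₀/π.

The two merging conditions of [Sak] are precisely a clash on the left side and a clash on the right side. The clashes may be treated in any order.

**Theorem 4.** *The grammar F = RC(Sa) is reversible and generates Sa. For every reversible H with Sa ⊆ K(H), there is exactly one homomorphism F → H. In particular, K(F) ⊆ K(H).*

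*Proof.* Every merge reduces the number of blocks, so RC halts, and it halts with no clash. By (∗), Sa ⊆ K(G₀) ⊆ K(F). Fix H, with start symbol S′. We show that at every stage the current grammar has exactly one homomorphism into H.

*At the start.* Each nonterminal t ≠ S of G₀ is a subtree of a member of K(H), so H(t) is defined. Put h(t) = H(t) and h(S) = S′. The image of t → t₁⋯tₖ is the production at the root of the parse tree of H with shape t. If t ∈ Sa, then H(t) = S′, so S → t₁⋯tₖ has this same image. Hence h is a homomorphism.

Any homomorphism sends S to S′. By the invertibility of H, its value at σ(t₁, …, tₖ) is determined by its values at t₁, …, tₖ. So h is unique.

*At a merge.* Let h be the unique homomorphism from the current grammar into H, and let two productions clash at the blocks B and C. Their images agree outside one position, which holds h(B) and h(C). Since H has no clash, h(B) = h(C). So h induces a homomorphism from the merged grammar. There is no other, since any such homomorphism composed with the surjective merging map must equal h.

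The last assertion follows from (∗). ∎

The proof also confirms the description of the final partition in [Sak] as the finest one with a reversible quotient. Indeed, if G₀/ρ is reversible, then by uniqueness the quotient map G₀ → G₀/ρ equals the composite G₀ → F → G₀/ρ. So the final partition refines ρ.

**Theorem 5.** *RC can be implemented to run in polynomial time. Specifically, O(m³) elementary steps suffice, where m is the total size of the input skeletons.*

*Proof.* To build G₀, we recognize equal subtrees by comparing all pairs, at O(m) steps per pair. The grammar G₀ has at most m + 1 nonterminals, and its productions have total length O(m). Hence there are at most m merges.

Keep the block of each nonterminal in an array, which is updated in O(m) steps per merge. Comparing one production with all the others takes O(m) steps. So finding a clash, or verifying that there is none, takes O(m²) steps. ∎

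We can now prove the main theorem.

**Theorem 6.** *Let s₁, s₂, … be a positive structural presentation of an ε-free context-free grammar G, and put Gₙ = RC({s₁, …, sₙ}). Then G₁, G₂, … converges to a reversible grammar G′ such that*

*K(G) ⊆ K(G′) ⊆ K(H) for every reversible H with K(G) ⊆ K(H).*

*If G is reversible, then K(G′) = K(G). Thus RC structurally identifies every reversible grammar.*

*Proof.* Since CS(G) is finite, it is contained in {s₁, …, sᵣ} for some r. Put G′ = Gᵣ, and let n ≥ r. By Theorem 4, both G′ and Gₙ are reversible and generate CS(G). By Proposition 3, both generate all of K(G).

In particular, each generates the sample from which the other was computed. Theorem 4 therefore gives homomorphisms G′ → Gₙ and Gₙ → G′. Both composites are identities, because by the same theorem each of the two grammars has only one homomorphism into itself. So Gₙ is isomorphic to G′.

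A reversible H with K(G) ⊆ K(H) generates s₁, …, sᵣ, so K(G′) ⊆ K(H) by Theorem 4. If G is reversible, take H = G. ∎

The same invariant justifies the incremental updating mentioned in [Sak]. Take disjoint copies of Gₙ and G({sₙ₊₁}), and identify their start symbols. The resulting grammar generates s₁, …, sₙ₊₁. It has exactly one homomorphism into each reversible grammar that generates these skeletons, because each of its two parts does. Merging until no clash remains preserves both properties. As in the proof of Theorem 6, the result is isomorphic to Gₙ₊₁.

## 7 Concluding Remarks

We have derived Sakakibara's theorem from one deletion argument and one invariant, working with the grammars throughout.

The height bound 2|N| cannot be lowered in general. For terminals a, b, e, f, consider the reversible grammar with start symbol A₁ and productions

A₁ → e, Aᵢ → aAᵢ₊₁ and Aᵢ₊₁ → bAᵢ (1 ≤ i < n), Aₙ → fAₙ.

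A parse tree from A₁ that uses the last production has a path passing through A₁, …, Aₙ, Aₙ, …, A₁, so its height is at least 2n. Deleting that production leaves a reversible grammar that generates all the shapes of smaller height, but none containing f.

On the other hand, CS(G) can have far more members than the samples assembled from representatives, which remain preferable when the amount of data is to be estimated. The theorem of [Sak] makes no claim about that amount, and the algorithm does not depend on which sample is used in its analysis.

We close with related work. The class of grammars, the algorithm and the theorem are due to Sakakibara [Sak, Sak92], who extended Angluin's results on zero-reversible automata [Ang82]. Closure under exchange is the tree form of Angluin's characterization of zero-reversible languages, and Lemma 2 is the known fact underlying [Sak92, Fer07]. An analogous condition on substrings is the substitutability of Clark and Eyraud [CE07]. Kuriyama's recent work in that line [Kur26] builds characteristic samples from a normalized target grammar, and adds a conservative wrapper to make the conjectures stabilize. Approximation of targets outside the class was studied by Kobayashi and Yokomori [KY97] for words and by Fernau [Fer07] for trees.

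Two ideas are borrowed from other subjects. Deleting a loop from a parse tree is the pumping argument of [BPS61]. Deleting several loops in all combinations, so as to reduce a language to a finite subset, was used to construct test sets for word morphisms by Culik and Salomaa [CS78] and by Albert, Culik and Karhumäki [ACK82]. Lemma 1 carries this device over to closure under exchange. The use of unique homomorphisms in Theorem 4 is modelled on the folding of graphs by Stallings [Sta83]; compare [BS10, Section 2]. Our contribution is to combine these two ideas into a direct proof of the learning theorem, which we have not seen done before.

## References

[ACK82] J. Albert, K. Culik II and J. Karhumäki. Test sets for context free languages and algebraic systems of equations over a free monoid. *Information and Control* 52 (1982), 172–186.

[Ang80] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control* 45 (1980), 117–135.

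[Ang82] D. Angluin. Inference of reversible languages. *Journal of the ACM* 29 (1982), 741–765.

[BPS61] Y. Bar-Hillel, M. Perles and E. Shamir. On formal properties of simple phrase structure grammars. *Zeitschrift für Phonetik, Sprachwissenschaft und Kommunikationsforschung* 14 (1961), 143–172.

[BS10] L. Bartholdi and P. V. Silva. Rational subsets of groups. arXiv:1012.1532, 2010.

[CE07] A. Clark and R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *Journal of Machine Learning Research* 8 (2007), 1725–1745.

[CS78] K. Culik II and A. Salomaa. On the decidability of homomorphism equivalence for languages. *Journal of Computer and System Sciences* 17 (1978), 163–175.

[Fer07] H. Fernau. Learning tree languages from text. *RAIRO Theoretical Informatics and Applications* 41 (2007), 351–374.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control* 10 (1967), 447–474.

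[Kur26] T. Kuriyama. The value of finite observation in positive-data learning of multiple context-free languages. arXiv:2605.11644, 2026.

[KY97] S. Kobayashi and T. Yokomori. Learning approximately regular languages with reversible languages. *Theoretical Computer Science* 174 (1997), 251–257.

[Sak] Y. Sakakibara. Report on learning context-free grammars from positive examples of structural descriptions, Fifth Generation Computer Project. A preliminary version of [Sak92], stating the results without proofs.

[Sak92] Y. Sakakibara. Efficient learning of context-free grammars from positive structural examples. *Information and Computation* 97 (1992), 23–60.

[Sta83] J. R. Stallings. Topology of finite graphs. *Inventiones Mathematicae* 71 (1983), 551–565.
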